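# Extra layers can undo greedy learning in deep belief nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the likelihood guarantee for the greedy algorithm of Hinton, Osindero and Teh cannot be strengthened, even if every restricted Boltzmann machine is fitted by exact, global maximum likelihood. The guarantee says that no depth has a larger Kullback-Leibler error than the first. Up to a common scale and any prescribed tolerance, every finite sequence of errors with this property occurs for some specially constructed data distribution, in fully connected binary nets whose layers all have the same size. In particular, the second hidden layer can remove 99% of the error and the third can bring 99% of it back. The absolute errors in these examples are tiny. With $n$ visible units and hidden layers of a fixed common size, the same curves occur on a scale of $\Theta(n)$ nats, although the variational bound never falls.

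## 1 Introduction

It is hard to tell whether a new layer has improved a deep belief net, because greedy learning optimizes only a lower bound on the log probability of the data. Hinton et al. (2006) showed that this bound is tight after the first restricted Boltzmann machine (RBM) has been learned and does not fall afterwards. Section 4 of their preprint goes on to say that, with maximum likelihood learning, adding layers will not reduce the log probability itself. As a statement about successive depths, this follows only for the second hidden layer. Arnold and Ollivier (2012) record that for later layers only the bound is known to improve. Le Roux and Bengio (2008) and Theis et al. (2011) study how the first layer limits what later layers can gain, but this leaves open whether a gain, once made, is kept.

We show that it need not be, and we determine which curves of error against depth are possible. Our examples have several features:

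1. The units are binary, the layers are fully connected and the weights are unconstrained.
2. Every RBM is a global maximum of its likelihood, and the conclusion holds however ties are broken.
3. Errors are measured on the training distribution, so over-fitting plays no part.
4. Subject to the known guarantee, the relative errors at any finite number of depths can be prescribed independently, to any accuracy.

The form of the result is borrowed from theorems on prescribed convergence curves for GMRES (Greenbaum et al., 1996) and prescribed generalization curves for regression (Chen et al., 2021).

Section 2 states the results. Section 3 builds an RBM in which maximum likelihood has effective freedom over only one weight. Section 4 shows how rare training cases can set that weight separately in each layer, and so control the probability of a spurious mode. Section 5 turns that probability into the error of the whole net. Two technical lemmas are proved in the appendices.

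## 2 What the variational bound guarantees

Let $P_0$ be the data distribution on layer 0. The greedy algorithm fits an RBM $R_k$, with visible and hidden marginals $R_k^v$ and $R_k^h$, to $P_{k-1}$. It then passes $P_{k-1}$ through $R_k(h|v)$ to obtain $P_k$. A run is *exact* if each $R_k$ minimizes

$$\Delta_k=KL(P_{k-1}\|R_k^v)$$

over all real weights and biases. The depth-$k$ model $M_k$ samples layer $k-1$ from $R_k^v$ and makes a down-pass through $R_{k-1},\dots,R_1$. Its error is $D_k=KL(P_0\|M_k)$. Permuting or complementing the hidden units of an RBM merely renames the data for the next one. We call this *relabelling*.

If $h_1,h_2,\dots$ are the states in an up-pass from $v$, the variational bound is

$$\log M_k(v)\ \ge\ b_k(v)=\log R_1^v(v)+\sum_{j<k}E\left[\log\frac{R_{j+1}^v(h_j)}{R_j^h(h_j)}\right].\tag{1}$$

When the layers have equal sizes, the transpose of $R_j$ is a candidate for $R_{j+1}$. Together with the data processing inequality, this gives

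$$\Delta_{j+1}\le KL(P_j\|R_j^h)\le\Delta_j .\tag{2}$$

The first inequality says that the mean of $b_k$ never falls, so $0\le D_k\le D_1$. This is the guarantee of Hinton et al., and it turns out to be the only constraint.

Fix $L\ge2$, numbers $d_2,\dots,d_L\in[0,1]$ and a tolerance $\delta>0$. Put $d_1=1$.

**Theorem 1.** *There are an $m$ and a distribution on $\{0,1\}^m$ for which exact runs with $m$ units in every layer exist, and every such run has $D_1>0$ and*
$$|D_k/D_1-d_k|\le\delta\qquad(k=1,\dots,L).$$

**Theorem 2.** *There are an $m$ and a $c>0$ such that, for all large $n$, some distribution on $\{0,1\}^n$ has the following property. Exact runs with $m$ units in every hidden layer exist. In every such run the mean of $b_k$ never falls, and*
$$|D_k/(cn)-d_k|\le\delta\qquad(k=1,\dots,L).$$

Because of the tolerance, we may assume that $0<d_k<1$ for $k\ge2$.

## 3 An RBM with one free weight

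All the RBMs in the stack will be close to one machine or its transpose. We call its two sides *even* and *odd*, after the layers they occupy. A *score* is a negative energy, and $|u|$ is the number of units that are on in $u$.

### 3.1 A cell that carries pulses

A cell is a small bipartite net with even state $u$, odd state $u'$ and integer score $G(u,u')$. It has three kinds of unit.

**Paths.** For each $k=1,\dots,L$ there are three copies of "path $k$". This has units $g_0,\dots,g_L$, with $g_j$ on the side given by the parity of $j$. The bias of $g_j$ is $-2(L+1-j)$, and its weight to $g_{j+1}$ is $2(L+1-j)-1$. The score of the paths is therefore at most minus the number of their units that are on.

**Helpers.** Call $u$ *quiet* if $|u|\le2$, *marked* if all its units are on, and *resting* in either case. A nonzero resting pattern $u^\circ$ has a best path score $-e\le-1$. We give it an odd helper unit whose total input is $e-(e+1)\,\mathrm{dist}(u,u^\circ)$, where dist is Hamming distance. This raises the best score of $u^\circ$ to 0 and leaves the best scores of other patterns unchanged. The device is a standard one (Le Roux and Bengio, 2008).

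**A latch.** One more odd unit has input equal to minus the number of even units that are off.

Thus $G\le0$, with equality exactly when $u$ is resting and $u'$ is a best response to it. We call such a $u'$ a *partner* of $u$, and we call it quiet or marked when $u$ is. No odd unit ever has zero input, except for the latch of a marked cell, so partners are otherwise unique. The helpers in a partner identify $u$, so $u$ is also the unique best response to its partner.

Now update the two sides alternately according to the signs of their inputs. Resting states persist, apart from the latch of a marked cell. There are also moving states. If only $g_j$ is on, then $g_{j+1}$ receives $+1$ and $g_{j-1}$ receives $-1$. So if only the three copies of $g_0$ on path $k$ are on in layer 0, then only the three copies of $g_j$ are on in layer $j$. We call this trajectory *pulse $k$*.

Finally we define an affine function $\ell$ on each side, called the *drive*. On path $k$, designate the units $g_{k-2}$ and $g_{k-1}$ (only $g_0$ if $k=1$).

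* On the even side, $\ell$ is $-20$ plus 10 for each designated unit that is on. It is at most 0 on quiet states, and it has a value $\mu\ge10$ on the marked state.
* On the odd side, $\ell$ is linear, with coefficient 4 on designated path units, $-4$ on other path units and 10 on the latch. The coefficients of the helpers are chosen to make $\ell=0$ on quiet states and $\ell=-4+10\cdot\text{latch}$ on marked states.

The drive of pulse $k$ is at least 10 in layers $k-2$ and $k-1$, and at most $-10$ in the other layers. Let $K=\max|\ell|$. Everything so far depends only on $L$.

### 3.2 Coupling the cells

Take $t$ cells, an even unit $y$ and an odd unit $z$. We call $y$ and $z$ the *keys*. For a constant $A$, define

$$S=\sum_{i=1}^t\Big[G(u_i,u_i')+\frac At\big(z\,\ell(u_i)+y\,\ell(u_i')-4\,\text{latch}_i-(\mu+1)\,\text{mark}_i\big)\Big],\tag{3}$$

where $\text{mark}_i$ is the helper of the marked pattern. We take $t$ so large that the terms in $A/t$ change each cell's score, and each input within a cell, by less than $1/4$. A cell with $G<0$ then contributes less than $-3/4$. A quiet pair contributes at most 0, and exactly 0 if $z=0$. A marked pair contributes the following multiple of $A/t$.

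| $(y,z)$ | latch off | latch on |
|---|---|---|
| $(0,0)$ | $-\mu-1$ | $-\mu-5$ |
| $(0,1)$ | $-1$ | $-5$ |
| $(1,0)$ | $-\mu-5$ | $1-\mu$ |
| $(1,1)$ | $-5$ | $1$ |

Add idle units to make the two sides equal in size. Then add a *core*, whose purpose is to make every unit recognizable. It consists of disjoint copies of the point-line incidence graph of the projective plane of order 11, with zero biases. Each non-core unit is joined to 12 core units on the opposite side, using a fresh copy of the graph for every such connection. All of these edges have weight $\log2$.

Every unit $j$ now has a set $I_j$ of 12 core neighbours. Two of these sets share at most one element, and the sets of different non-core units are disjoint. Let $m$ be the size of a side.

The *base machine* $R^*$ has score $\tau S$ plus the core terms, with two modifications. The weight between the keys is $-\infty$, and the other parameters receive an $o(1)$ perturbation chosen in Appendix A. For any machine on these units we write $\omega$ for the exponential of the weight between the keys.

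Put $p=e^{-\tau}$. We let $\tau\to\infty$ last, so the constants in $O(\cdot)$ and $\asymp$ may depend on everything else.

Consider a machine $R$ with $\omega\le1$ whose other parameters are within $o(1)$ of those of $R^*$. A joint state has probability $\asymp\omega^{yz}e^{\tau S}/Z$, where $Z=1+\omega p^{-A}$. Call a side *excited* if all its cells are marked and its key and any latches are on. Let $\mathbf 1$ be the even state with every unit on, and let $v^*$ be $\mathbf 1$ with $y$ turned off. The table gives

$$R(y=z=1)\asymp R(\text{both sides excited})\asymp\omega p^{-A}/Z,\tag{4}$$

$$R(yz=0,\text{ and at least }\theta t\text{ cells are not quiet})=O(p^{\theta A}),\tag{5}$$

$$R^*(\text{either side excited})=O(p^{5A}),\qquad R(v^*)\asymp p^A/Z.\tag{6}$$

### 3.3 All the other weights are pinned

**Lemma 1.** *There is a constant $C$, depending only on $L$, such that for large $\tau$ the perturbation can be chosen with the following property. Regard either side as visible. If an RBM with $m$ hidden units has a visible marginal within $\xi\le p^C$ of that of $R^*$ in $\ell_1$ distance, then after relabelling its $\omega$, and the error in each of its other parameters, are at most $\xi p^{-C}$.*

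The rival RBM may have arbitrary weights. What matters most is that $C$ does not depend on $A$ or $t$. We can therefore make $A$ so large that events of probability $p^{aA}$, for any fixed $a>0$, barely move any weight except the one between the keys.

## 4 Programming the free weight with the data

Take exponents $a_2,\dots,a_L\in(0,1)$, and either $a_1\in(0,1)$ or $a_1=5$. Choose the remaining constants in this order:

1. a positive $\gamma\le1/(4K)$ such that $1-\gamma$ exceeds every $a_k$ that is below 1;
2. a positive $a_0<\min(\gamma,a_1,\dots,a_L)$;
3. $A>3LC/a_0$;
4. $t\ge12A/\gamma$, large enough for section 3.2.

Call an even state *calm* if at most $\gamma t$ of its cells are not quiet. Let $v_k$ be the even state in which every cell starts pulse $k$ and all other units are off, except that $y$ is on in $v_1$. With $s_k=p^{Aa_k}$, and $\varepsilon$ equal to 0 or $p^{Aa_0}$, define

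$$Q=\Big(1-\varepsilon-\sum_{k=1}^L s_k\Big)R^*(\cdot\mid\text{calm})+\varepsilon\,\delta_{v^*}+\sum_{k=1}^L s_k\,\delta_{v_k}.\tag{7}$$

**Proposition.** *Let all layers have $m$ units and let $\|P_0-Q\|_1\le p^{6A}$. Exact runs exist. In each of them, after relabelling, $R_k$ has $\omega_k\asymp s_kp^A$, and its other parameters are within $o(1)$ of those of $R^*$. If $a_k<1$ then $M_k(\mathbf 1)\asymp s_k$. If $a_1=5$ and $k\ge2$ then also $M_k(v^*)\asymp s_k$.*

The idea is that $v_k$ turns on both keys in $R_k$ and in no other RBM. Maximum likelihood must match this correlation. By Eq. 4 it does so by giving probability $\asymp s_k$ to the excited state, which does not resemble $v_k$ at all.

### 4.1 Good machines stay near the base machine

We use induction on $k$. Call an RBM $R$ *competitive* at level $k$ if $KL(P_{k-1}\|R^v)\le p^{2Aa_0/3}$.

By Eq. 5, $P_0$ is within $O(p^{Aa_0})$ of the even marginal of $R^*$. For any two distributions, $KL(P\|P')\le(1-\log\min P')\|P-P'\|_1$, so the divergence here is $O(\tau p^{Aa_0})$. Hence $R^*$ with a sufficiently small positive $\omega$ is competitive at level 1. At later levels the transpose of $R_{k-1}$ is competitive, by Eq. 2. So only competitive machines need to be considered.

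We claim that the visible marginal of a competitive $R$ is within

$$\xi_k=O\big(p^{Aa_0/3-(k-1)C}\big)$$

of that of $R^*$. For $k=1$ this is Pinsker's inequality. Given the claim at level $k$, Lemma 1 pins the parameters to within $\xi_kp^{-C}=o(1)$. Eqs. 4 and 6 then give $R(y=z=1)=O(\xi_k)$. So $Z\asymp1$, and the hidden marginal of $R$ is within $O(\xi_kp^{-C})$ of that of $R^*$. Both $R_k^h$ and the visible marginal of any competitive machine at level $k+1$ are within $O(p^{Aa_0/3})$ of $P_k$. This proves the claim at level $k+1$.

### 4.2 The learning rule for the free weight

For a competitive $R$, the derivative of the expected log probability with respect to $\log\omega$ is

$$\langle yz\rangle_{\rm data}-\langle yz\rangle_{\rm model},\qquad\text{where}\quad\langle yz\rangle_{\rm model}\asymp\omega p^{-A}.\tag{8}$$

The first term is the probability that the keys in layers $k-1$ and $k$ are both on in an up-pass.

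Say that a cell in a resting or pulse state *deviates* if a unit with nonzero input under $G$ fails to follow the sign of that input. Given the previous layer, cells deviate independently, each with probability $O(p^{1/2})$. Except with probability $O(p^{\gamma t/2})=O(p^{6A})$, at most $\gamma t$ cells deviate during an entire pass, whether up or down. These cells change the mean drive of a layer by at most $2\gamma K\le1/2$.

The input to a key is $A\tau$ times the mean drive of the previous layer, plus $O(1)$. If the previous key is on, the non-positive weight between the keys is added. There are four kinds of training case.

*Calm states.* At most $2\gamma t$ cells are ever non-quiet, so the mean drive is at most $1/2$. The contribution is $O(\omega p^{-A/2})$.

*The state $v_j$, for $j\ne k$.* Unless $k=j-1$, the mean drive in layer $k-1$ is below $-9$. If $k=j-1$, the key in layer $j-2$ is either off in the data or receives a drive below $-9$. The contribution is $O(p^{9A})$.

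*The state $v_k$.* For the same reason, the key in layer $k-2$ is off with probability $1-o(1)$. So the key in layer $k-1$ is on with probability $1-o(1)$. For $k=1$ it is on in the data. The next key receives a drive above 9. The contribution is therefore at most $s_k$, and at least a constant times $s_k\min(1,\omega p^{-9A})$.

*The state $v^*$.* While $y$ is off, each latch of a marked cell turns on with probability $O(p^{4A/t})$. Except with probability $O(p^A)$, fewer than $t/4$ of them do. The mean drive is then at most $-4+\frac{10}4+\frac12=-1$, so $y$ turns on with probability $O(p^A)$. Thus $y$ stays off throughout the pass with probability $1-O(p^A)$. The contribution is zero for $k=1$ and $o(s_k)$ for $k\ge2$.

The exceptional passes and the difference between $P_0$ and $Q$ add $O(p^{6A})=o(s_k)$. So, for a constant $c_0>0$,

$$c_0\,s_k\min(1,\omega p^{-9A})\ \le\ \langle yz\rangle_{\rm data}\ \le\ 2s_k+O(\omega p^{-A/2}).$$

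Since $s_k\ge p^{5A}$, the derivative in Eq. 8 is positive when $\omega$ is below a small constant times $s_kp^A$. It is negative when $\omega$ is above a large constant times $s_kp^A$. A competitive machine whose $\omega$ is too small is improved by raising $\omega$, so the search can be confined to a compact set of finite parameters. The maximum is therefore attained, and every maximizer has $\omega_k\asymp s_kp^A$.

### 4.3 The down-pass

By Eq. 4, the top RBM makes layer $k-1$ excited with probability at least a constant times $s_k$. A downward step through $R_j$ with $a_j<1$ preserves excitation with probability $1-o(1)$. Indeed, the cells stay marked, any latches receive $6A\tau/t+O(1)$, and the key receives at least

$$6A\tau+\log\omega_j-O(1)\ \ge\ 4A\tau-O(1).$$

If $a_1=5$, then $\log\omega_1=-6A\tau+O(1)$, so in the last step $y$ has input $O(1)$. Core and idle units always have input $O(1)$. This proves the lower bounds on $M_k(\mathbf 1)$ and $M_k(v^*)$.

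Conversely, quiet cells stay quiet unless they deviate. So if every cell in layer 0 is marked, either the pass was exceptional or at least $(1-\gamma)t$ cells in layer $k-1$ were not quiet. By Eqs. 4 and 5 this has probability $O(p^{6A}+s_k+p^{(1-\gamma)A})$, which is $O(s_k)$ when $a_k<1$. This completes the proof of the proposition. ∎

## 5 Turning a spurious mode into a learning curve

### 5.1 Layers of equal size

To prove Theorem 1, take $a_1=5$, $a_k=d_k$ for $k\ge2$, $\varepsilon=p^{Aa_0}$ and $P_0=Q$. By the proposition and Eq. 6, $M_k(v^*)\asymp p^{Ad_k}$ for every $k$, including $k=1$.

Write $D_k$ as the sum over states of the non-negative terms $P_0\log(P_0/M_k)-P_0+M_k$. Keeping only the term for $v^*$ gives

$$D_k\ge\varepsilon A\tau(d_k-a_0)-O(\varepsilon).\tag{9}$$

For the upper bound, $R_1$ fits $P_0$ at least as well as $R^*$, which is a limit of RBMs. In the divergence from $P_0$ to the even marginal of $R^*$, the calm states contribute at most $O(p^{\gamma A})$ and each $v_k$ contributes $O(\tau s_k)$. Both are $o(\varepsilon)$, so

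$$D_1\le\varepsilon A\tau(1-a_0)+O(\varepsilon).$$

Now consider an up-pass from $v^*$. By section 4.2, except with probability $O(p^A)$, every even layer has $y=0$ and every odd layer has negative mean drive. On such states, $R_j^h$ and $R_{j+1}^v$ are both within a constant factor of the marginal of $R^*$. On all other states their log ratio is $O(\tau)$. Eq. 1 therefore gives $b_k(v^*)=-A\tau+O(1)$.

The mean of $b_k$ never falls, and $\log M_k\ge b_k$ at every state. Hence

$$D_k\le D_1-\varepsilon\big[\log M_k(v^*)-b_k(v^*)\big]\le\varepsilon A\tau(d_k-a_0)+O(\varepsilon).\tag{10}$$

By Eqs. 9 and 10, $D_k/D_1\to(d_k-a_0)/(1-a_0)$ uniformly over exact runs. Taking $a_0$ small and then $\tau$ large proves Theorem 1. ∎

### 5.2 A wide visible layer

For Theorem 2 we place $n$ pixels beneath the stack of section 4, whose bottom layer becomes the first hidden layer. Use $\varepsilon=0$ and the exponents $(a_1,\dots,a_L)=(d_2,\dots,d_L,\frac12)$. Then $Q(\mathbf 1)=Q(v^*)=0$. Every state $h$ with $|h|\le2$ is calm and has a response with $S=0$ and $z=0$, so $Q(h)$ is bounded below independently of $\tau$.

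Each pixel has a type, which is an affine function of $h\in\{0,1\}^m$ giving its log odds. There is one type $|h|$, and for each $g\notin\{\mathbf 0,\mathbf 1\}$ there is a type

$$f_g(h)=\Lambda\Big(\operatorname*{mean}_{j:\,g_j=1}h_j-\operatorname*{mean}_{j:\,g_j=0}h_j-1+\frac1{2m}\Big).$$

This function is positive at $g$, negative at all other vertices, and equal at $\mathbf 0$ and $\mathbf 1$. Together, the types define an injective affine map on $\mathbb R^m$.

Write $\mathrm{sp}(x)=\log(1+e^x)$ and consider the equations

$$\sum_g\nu_g\big[\mathrm{sp}(f_g(h))-\mathrm{sp}(f_g(\mathbf 0))\big]+\eta\big[\mathrm{sp}(|h|)-\mathrm{sp}(0)\big]=|h|,\qquad h\notin\{\mathbf 0,\mathbf 1\}.\tag{11}$$

Their matrix, divided by $\Lambda$, tends to $I/(2m)$ as $\Lambda$ grows. So for a fixed large $\Lambda$ and all small $\eta>0$, the solutions $\nu_g$ are positive and bounded away from zero. Put $N=n/(\eta+\sum_g\nu_g)$. Use $N\nu_g+O(1)$ pixels of type $f_g$ and $N\eta+O(1)$ pixels of type $|h|$.

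Let $f_i$ be the type of pixel $i$, and let $\mathcal N_h$ be the product distribution with log odds $f_i(h)$. Let $R^\circ$ be the RBM with score $\sum_ix_if_i(h)-N|h|$. By Eq. 11, its prior is $\asymp1$ at every $h\ne\mathbf 1$ and at most $e^{-N}$ at $\mathbf 1$.

Write $BC(P,P')=\sum\sqrt{PP'}$. For distinct $g,h$ with $\{g,h\}\ne\{\mathbf 0,\mathbf 1\}$, we have $BC(\mathcal N_g,\mathcal N_h)\le e^{-c_1N}$, where $0<c_1\le\frac12$ does not depend on $\eta$. The remaining pair is much closer:

$$KL(\mathcal N_{\mathbf 1}\|\mathcal N_{\mathbf 0})=\chi N+O(1),$$

with $\chi>0$ proportional to $\eta$. Fix $\eta$ so small that $\mathcal N_{\mathbf 1}\le e^{c_1N/20}\mathcal N_{\mathbf 0}$ pointwise, so that $\chi\le c_1/20$. Set $\tau=\chi N/A$.

For a small constant $\alpha>0$, the data distribution is

$$P_0=\sum_hQ'(h)\,\mathcal N_h,\qquad Q'=Q+\alpha(\delta_{\mathbf 1}-\delta_{\mathbf 0}).$$

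Put $\beta=\alpha^{1/4}$. In the rest of this section and in Appendix B, implied constants do not depend on $\alpha$, and $N$ is large given $\alpha$.

For any model $M$, the quantity $J(M)=\sum_hQ'(h)KL(\mathcal N_h\|M)$ exceeds $KL(P_0\|M)$ by a mutual information that is independent of $M$ and at most $m\log2$. For an RBM we apply $J$ to its visible marginal. Explaining $\mathcal N_{\mathbf 1}$ by the hidden state $\mathbf 0$ shows that $J(R^\circ)\le\alpha\chi N+O(1)$.

**Lemma 2.** *After relabelling, any RBM with $m$ hidden units and $J\le2\alpha\chi N$ has hidden biases $-N+O(\beta N)$, and its pixel log odds $f_i'$ satisfy $\sum_i|f'_i(h)-f_i(h)|=O(\beta N)$ for every $h$.*

In particular, a maximizer $R_1$ exists. Its joint log probabilities, and those of its conditionals $\mathcal N_h'$, are within $O(\beta N)$ of those of $R^\circ$. So for $h\ne\mathbf 1$ and $g\ne h$,

$$E_{x\sim\mathcal N_h}\sqrt{R_1(x,g)/R_1(x,h)}\le e^{-0.9c_1N}.\tag{12}$$

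For $(h,g)=(\mathbf 0,\mathbf 1)$ this uses the small prior of $\mathbf 1$.

By Eq. 12 and the pointwise bound on $\mathcal N_{\mathbf 1}$, the up-pass sends $\mathcal N_h$ to $h$ for $h\neq\mathbf 1$, and sends $\mathcal N_{\mathbf 1}$ to $\mathbf 0$, with failure probability $O(e^{-0.85c_1N})$. Hence $\|P_1-Q\|_1\le e^{-6\chi N}=p^{6A}$, and the proposition applies to the higher layers. For $k\ge2$, the prior $\pi_k$ that $M_k$ places on the first hidden layer satisfies

$$\pi_k(\mathbf 1)\asymp e^{-d_k\chi N}.\tag{13}$$

It remains to evaluate $J$. Log likelihood ratios between the $\mathcal N_g$ have standard deviation $O(\sqrt N)$, so for any prior $\pi$,

$$KL\Big(\mathcal N_{\mathbf 1}\Big\|\sum_g\pi(g)\mathcal N'_g\Big)=\min_g\big[KL(\mathcal N_{\mathbf 1}\|\mathcal N_g)-\log\pi(g)\big]+O(\beta N).$$

For $M_k$ this equals $d_k\chi N+O(\beta N)$. The minimum is at $g=\mathbf 0$ when $k=1$ and, by Eq. 13, at $g=\mathbf 1$ when $k\ge2$.

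For the other components, let $J_0=\sum_{h\ne\mathbf 1}Q'(h)KL(\mathcal N_h\|\mathcal N_h')$. Eq. 12 and the inequality $\log(1+r)\le\sqrt r$ show that these components contribute at least $J_0-o(1)$ to $J(R_1)$. Since $J(R_1)\le J(R^\circ)$, we obtain $J_0=O(\alpha\beta N)$ and $D_1=\alpha N(\chi+O(\beta))$.

For $k\ge2$ they contribute between 0 and $J_0-\sum_{h\ne\mathbf 1}Q'(h)\log\pi_k(h)$. The last sum is $O(1)$, because $Q'(h)\le2P_1(h)$ for $h\neq\mathbf 1$ and, by section 2, $KL(P_1\|\pi_k)\le\Delta_2=o(1)$. Therefore

$$D_k=\alpha N\big(d_k\chi+O(\beta)\big)\qquad(k=1,\dots,L).$$

For small $\alpha$ this is the required curve, with $c=\alpha\chi N/n$.

Eq. 2 shows that the mean bound does not fall after depth 2. For the step to depth 2, we have $R_1^h(v^*)\ge e^{-O(\beta N)}$ and $P_1(v^*)\le e^{-6\chi N}$. Pinsker's inequality gives $KL(P_1\|R_1^h)\ge e^{-O(\beta N)}$. For small $\alpha$ this exceeds $e^{-2a_0\chi N/3}\ge\Delta_2$, so the bound rises at that step. This proves Theorem 2. ∎

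## 6 Conclusion

We have shown that exact greedy learning need not retain any fixed fraction of an earlier improvement. Choosing $d=(1,0,1,0,\dots)$ makes the net alternate, for as many layers as we like, between removing almost all of the first RBM's error and removing almost none of it. A layer can explain a training case by a route that the recognition weights almost never take. The variational bound gives almost no credit for that explanation, so the next layer has no reason to preserve it.

For $k\ge2$, the proof of Theorem 1 uses only that $R_k$ is a stationary point that fits its data at least as well as the transpose of $R_{k-1}$. Given an exact first layer, it therefore also covers likelihood ascent from tied weights, whenever that ascent converges to a stationary point.

The examples have limitations. The data distributions are highly artificial. The width $m$ is large, the constant $c$ is small, and both depend on the curve and the tolerance. We have not obtained errors proportional to the number of units when the visible and hidden layers all have the same size, and we have not analysed contrastive divergence or fine-tuning. The results do show that any stronger guarantee on the relative errors must restrict the data or the architecture, or change the algorithm.

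## Appendix A: Pinning the weights

We prove Lemma 1. Dimension results for RBMs (Cueto et al., 2010; Montúfar and Morton, 2017) give generic local identifiability, but we must also exclude distant rivals, at a controlled precision. Comparing tangent spaces for this purpose is an idea from tensor decomposition (Chiantini and Ottaviani, 2012). We make it quantitative by using the principle that a small semialgebraic function usually has small derivatives (Yomdin and Comte, 2004). New notation in this appendix is local.

Choose a reference state in which every cell is a quiet pair with two designated even units on, and all units outside the cells are off. It has $S=0$, and both drives vanish. Recode the units so that this state is zero. The keys are unaffected.

Consider the visible states in which the core is arbitrary and at most one non-core unit is on. For an $M$ depending only on $L$, each has probability at least $\kappa=p^M$ under $R^*$. In each of them, every hidden unit is on with a probability in $[\kappa,1-\kappa]$, except that one key excludes the other. These statements hold because, in the reference state, every input under $S$, and its response to a single flip, is bounded in terms of $L$.

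We perturb each finite parameter uniformly at random within $\pm\rho$, where $\rho=\kappa^3$.

With all non-core visible units at zero, the log probability of the visible core state $x$ is, up to a constant,

$$F_\phi(x)=a\cdot x+\sum_{j=1}^m\mathrm{sp}(b_j+w_j\cdot x),\qquad\phi=(a,b,w).$$

Let $\sigma_j(x)$ be the activation probability of hidden unit $j$, and put $x_0=\sigma_0=1$. The derivatives of $F_\phi$, together with the constant function, are the functions $x_i\sigma_j$. Call their span $T(\phi)$.

Until the last subsection, complement hidden units where necessary so that the unperturbed machine has $q_j=\sigma_j(0)\le\frac12$. For that machine define

$$\psi_j=\frac{\sigma_j}{q_j}=\frac{Y_j}{1-q_j+q_jY_j},\qquad Y_j=\lambda_j^{\sum_{i\in I_j}x_i},\qquad\lambda_j\in\{2,\tfrac12\},$$

and put $\psi_0=1$.

### Two independence properties

On a cube of dimension at least 11, the functions $1,Y,Y^2$, where $Y=\lambda^{|x|}$, are independent over multilinear polynomials of degree at most 3. To see this, use the operator $f\mapsto f|_{x_i=1}-\nu f|_{x_i=0}$. Applied in four coordinates, it annihilates a cubic times $\nu^{|x|}$. Applied to a polynomial times $\nu'^{|x|}$, it multiplies the coefficient of a top-degree monomial not containing $x_i$ by $\nu'-\nu$. So eight coordinates outside such a monomial remove any two of the three terms and preserve the third.

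Let $\psi=Y/(1-q+qY)$, and let $\psi^+$ be $\psi$ with $\lambda Y$ in place of $Y$. Clearing denominators and comparing the coefficients of $1,Y,Y^2$ in turn gives:

**(i)** *On such a cube, $1,\psi,\psi\psi^+$ are independent over polynomials of degree at most 3.*

On any subcube whose free coordinates are $I_j$, every $\psi_l$ with $l\ne j$ is affine. Applying (i) on all these subcubes gives:

**(ii)** *The functions $\psi_0,\dots,\psi_m$ are independent over polynomials of degree at most 2.*

Both statements hold for all $q$'s in the compact interval $[0,\frac12]$. So a combination of size $O(\rho)$ has coefficients $O(\rho)$, uniformly in $\tau$.

### A rival must have almost the same tangent space

Call a perturbed $\phi$ *bad* if there is a $\phi'$ such that $F_{\phi'}$ plus a constant is uniformly within $\kappa^7$ of $F_\phi$, but no relabelling of $\phi'$ is within $\kappa^{3/2}$ of $\phi$ in every coordinate. We show that, for large $\tau$, less than half of the box of perturbations is bad. Some perturbation is then good for both choices of visible side.

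Suppose that at least half is bad. In exponentiated parameters, badness is a semialgebraic condition, with the exponentiated tolerances as additional variables. We use three standard facts (van den Dries, 1998):

* a semialgebraic relation has a semialgebraic selection;
* a semialgebraic function is continuously differentiable almost everywhere;
* the members of a semialgebraic family of functions of one variable have a uniformly bounded number of continuous monotone pieces.

Select a rival and a constant for each bad $\phi$, and let $E(\phi)=F_{\phi'(\phi)}+\text{const}(\phi)-F_\phi$. On each coordinate line, the integral over the bad set of the absolute derivative of each entry of $E$ is $O(\kappa^7)$. By Fubini's theorem, at some bad $\phi$ the selection is differentiable and all derivatives of $E$ are $O(\kappa^7/\rho)=O(\kappa^4)$.

At this point, the chain rule puts each $x_i\sigma_j$ within $O(\kappa^4)$ of $T(\phi')$. Dividing by $q_j$ and removing the perturbation puts each $x_i\psi_j$ within $O(\rho)$ of $T(\phi')$. By (ii) these functions are uniformly independent, and $T(\phi')$ has the same number of generators. So the generators $x_i\sigma_j'$ are independent, and every unit vector in $T(\phi')$ is within $O(\rho)$ of the span of the $x_i\psi_j$.

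Take any hidden unit of the rival. Its activation $\sigma'$ is not constant, so we can centre and normalize it to obtain $f$. Every $x_if$ lies in $T(\phi')$, and so

$$x_if=\sum_jA_{ij}\psi_j+O(\rho)$$

with affine functions $A_{ij}$. By (ii), $x_iA_{0j}-A_{ij}$ has coefficients $O(\rho)$. Its quadratic terms show that $A_{0j}$ is constant up to $O(\rho)$. After rescaling $f$ by a factor $\asymp 1$ in magnitude,

$$f=\sum_jc_j\psi_j+O(\rho),$$

with bounded coefficients and $c_l=1$ for some $l\ge1$.

### Each unit of the rival is a unit of the base machine

Restrict to the subcube on $I_l$, with the other coordinates zero, and drop the index $l$. After subtracting a constant, $f=\psi+U+O(\rho)$, where $U$ is linear with bounded coefficients.

Fix $i\in I_l$ and let $u$ be its coefficient in $U$. On the face $x_i=0$, write $f^+$ for the value of $f$ after $x_i$ is turned on, so that $f^+=\psi^++U+u+O(\rho)$. Turning on $x_i$ multiplies the odds of $\sigma'$ by $e^{w_i'}$. Hence $f^+$ is a Möbius function of $f$:

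$$\alpha ff^++\beta f^++\gamma f+\delta=0,\qquad\|(\alpha,\beta,\gamma,\delta)\|=1.$$

Substitute $\psi^+=\lambda\psi-(\lambda-1)q\,\psi\psi^+$ and apply (i). Each of the following polynomials has coefficients $O(\rho)$:

$$\alpha-(\lambda-1)q(\alpha U+\beta),$$
$$\alpha(U+u)+\gamma+\lambda(\alpha U+\beta),$$
$$\alpha U(U+u)+(\beta+\gamma)U+\beta u+\delta .$$

The linear part of the second gives $\alpha U=O(\rho)$. Up to $O(\rho)$, the constant terms give

$$\alpha=(\lambda-1)q\beta,\qquad\gamma=-\lambda\beta-\alpha u,\qquad\delta=-\beta u.$$

So $|\beta|$ is bounded below, and the third polynomial gives $(1-\lambda)\beta U=O(\rho)$ on the face. Varying $i$ shows that every coefficient of $U$, including $u$, is $O(\rho)$.

The coefficients of the Möbius map are therefore within $O(\rho)$ of those of $s\mapsto\lambda s/(1+(\lambda-1)qs)$. Its fixed points are $s_0=O(\rho)$ and $s_1$, where $1/s_1=q+O(\rho)$. They are the values of $f$ that correspond to $\sigma'=0$ and $\sigma'=1$, in that order after complementing the unit if necessary. The derivative at $s_0$, and the position of $f(0)=1+O(\rho)$ between the fixed points, give

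$$e^{w_i'}=\lambda+O(\rho),\qquad\sigma'(0)=\frac{f(0)-s_0}{s_1-s_0}=q+O(\rho).$$

So the unit's bias and its weights on $I_l$ are within $O(\rho/\kappa)=O(\kappa^2)$ of those of unit $l$. Repeating the argument with one coordinate outside $I_l$ turned on gives the same effective bias, so its remaining weights are $O(\kappa^2)$.

Suppose that $n_l$ units of the rival match unit $l$. Take the mixed second difference at zero in two coordinates of $I_l$. In the unperturbed machine only unit $l$ contributes, and its contribution is at least a constant times $\kappa$. Since $F_{\phi'}-F_\phi$ is constant up to $\kappa^7$, we get $(n_l-1)\kappa=O(\kappa^2)$. Thus $n_l=1$ for every $l$. The visible biases must then also agree to within $O(\kappa^2)$, which contradicts badness.

### The remaining parameters

Fix a perturbation that is good for both sides, and take a rival whose visible marginal is within $\xi\le\kappa^9$. On the visible states considered above, its log probabilities are correct to within $\zeta=O(\xi/\kappa)$.

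After relabelling, $\|\phi'-\phi\|\le\kappa^{3/2}$. By (ii), the derivative of $F_\phi$ modulo constants has least singular value at least a constant times $\kappa$. Its second derivatives are bounded, so Taylor's theorem improves the estimate to $\|\phi'-\phi\|=O(\zeta/\kappa)$.

Now turn on one non-core visible unit. Let $r_j$ and $r_j'$ be the hidden activation probabilities of the two machines at $x=0$. Comparing their dependence on $x$ gives

$$\sum_j(r_j'-r_j)\,\Gamma_j(x)=O(\zeta/\kappa),$$

where $\Gamma_j$ is the divided difference of $r\mapsto\log(1-r+re^{w_j\cdot x})$ between $r_j$ and $r_j'$.

For the unperturbed weights, $\Gamma_j$ is affine only if $\{r_j,r_j'\}=\{0,1\}$. Indeed, if it is affine then, for some $\theta$ and 13 values of $s$,

$$1-r_j'+r_j'e^s=e^{\theta s}(1-r_j+r_je^s)\quad\text{if }r_j\ne r_j',$$
$$e^s-1=\theta s\,(1-r_j+r_je^s)\quad\text{if }r_j=r_j'.$$

A nonzero real exponential polynomial of either form has at most three zeros, so the equation must be an identity. Only the first can be, and only in the stated case.

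In a linear relation among the $\Gamma_j$, second differences within $I_j$ force the coefficient of every non-affine $\Gamma_j$ to vanish. This includes all core units, since their $r_j$ stay away from 0 and 1. The remaining sets $I_j$ are disjoint, so the remaining coefficients vanish too. By compactness the $\Gamma_j$ are uniformly independent, and this survives the perturbation. Hence $r_j'=r_j+O(\zeta/\kappa)$.

Taking log odds determines the weights of this visible unit to within $O(\zeta/\kappa^2)$. The exception is the pair of keys, where $r_j=0$ and the hidden key has bias $O(1)$. There we obtain $\omega=O(\zeta/\kappa)$.

Finally, at $x=0$ the log odds of the visible unit equal its bias plus $\sum_j\log[(1-\sigma_j(0))/(1-r_j)]$. This determines the bias to within $O(\zeta/\kappa^2)$. All errors are $O(\xi/\kappa^3)$, so Lemma 1 holds with $C=9M$. ∎

## Appendix B: The first RBM over the pixels

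We prove Lemma 2. Let $R$ have prior $\pi$ and conditionals $\mathcal N_g'$, and suppose that $J(R)\le2\alpha\chi N$. For $|h|\le2$, $Q'(h)$ is bounded below, so $KL(\mathcal N_h\|R^v)=O(\alpha N)$. Moreover,

$$e^{-KL(\mathcal N_h\|R^v)/2}\le BC(\mathcal N_h,R^v)\le\sum_g\sqrt{\pi(g)}\;BC(\mathcal N_h,\mathcal N_g').$$

So for some hidden state $g(h)$, both $\pi(g(h))$ and $BC(\mathcal N_h,\mathcal N'_{g(h)})$ are at least $e^{-O(\alpha N)}$. Since $BC$ is multiplicative, the squared differences between the corresponding pixel probabilities sum to $O(\alpha N)$. Hence all but $O(\sqrt\alpha N)$ pixels satisfy

$$f_i'(g(h))=f_i(h)+O(\beta)\qquad\text{for all }|h|\le2.\tag{14}$$

### Fixing the labels

Every type has a pixel that satisfies Eq. 14, and the types define an injective affine map. So on $\{|h|\le2\}$, the vector $h$ is within $O(\beta)$ of an affine function of $g(h)$. There are finitely many possible maps $g(\cdot)$, and the affine functions of each form a closed subspace. For small $\alpha$, therefore, $h$ is exactly an affine function of $g(h)$.

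That function is onto $\mathbb R^m$, so $g(\cdot)$ is the restriction of an invertible affine map. An affine function that is binary on $\{|h|\le2\}$ must be constant, $h_j$ or $1-h_j$. Thus $g(\cdot)$ is a relabelling, and we may take $g(h)=h$.

Eq. 14 now extends to every $h$, because the log odds are affine. Consequently $BC(\mathcal N_h,\mathcal N'_g)\le e^{-c_2N}$ for all $g\ne h$, where $c_2>0$ does not depend on $\alpha$.

### Excluding a few pixels with very large weights

Let $|h|\le1$ and draw $x$ from $\mathcal N_h$. The negative part of a log likelihood ratio has mean at most 1. So Markov's inequality gives $R^v(x)\ge e^{-\sqrt\alpha N}\mathcal N_h(x)$ with probability $1-O(\sqrt\alpha)$. It also gives $\mathcal N_g'(x)\le e^{-c_2N}\mathcal N_h(x)$ for all $g\ne h$, with probability $1-o(1)$. Hence

$$X=\log\frac{\mathcal N_h(x)}{\mathcal N_h'(x)}\le2\sqrt\alpha N\quad\text{with probability }1-O(\sqrt\alpha).\tag{15}$$

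Put $e_i=|f_i'(h)-f_i(h)|$. Since the $f_i$ are bounded, the mean $\bar X$ is at least a constant times $\sum_i\min(e_i,e_i^2)$. The variance of $X$ is at most $\sum_ie_i^2/4=O(\bar X+\bar X^2)$. If $\bar X\ge1$, Cantelli's inequality shows that $X>\bar X/2$ with a probability bounded below independently of $\alpha$.

For small $\alpha$, Eq. 15 therefore forces $\bar X=O(\sqrt\alpha N)$. By Cauchy-Schwarz,

$$\sum_ie_i=O\big(\sqrt{N\bar X}+\bar X\big)=O(\beta N).$$

This extends from $|h|\le1$ to every $h$, again because the log odds are affine.

Finally, if $b$ is the vector of hidden biases, then

$$\log\pi(h)=b\cdot h+\sum_i\mathrm{sp}(f_i'(h))+\text{const},$$

and $\log\pi(h)=O(\alpha N)$ for $|h|\le1$. Comparing each unit vector with $\mathbf 0$ and using Eq. 11 gives $b_j=-N+O(\beta N)$. ∎
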